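\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}

\title{Barzilai-Borwein Step Sizes\\ in Variance Reduction without Regularization}
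\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai-Borwein (BB) step size is unbounded in the absence of strong convexity, so existing methods either regularize the objective or safeguard the step. This work determines when neither is needed. On convex finite sums, SARAH with the unmodified BB step size and a long enough inner loop succeeds from every initialization \textit{if and only if} the objective is nowhere affine along a segment of steepest descent. It then finds $\|\nabla f(\x)\|^2\le\epsilon$ with $\cO(\ln\frac1\epsilon)$ full gradients. This covers all strictly convex and all real analytic objectives that are bounded below. Explicit complexities follow when the objective, up to a constant, has a convex square root, because the BB rule then stays below a multiple of Polyak's step size. The complexity is $\tilde\cO(n+\frac1\epsilon)$ for exp-concave problems, and $\tilde\cO(n+\frac1{\sqrt\epsilon})$ for least squares and convex feasibility. For separable logistic regression and consistent $\ell_q$ regression, it is $\cO(\ln\frac1\epsilon\ln\ln\frac1\epsilon)$ in $\epsilon$, and BB can be exponentially faster than the best constant step size. With full gradients, half of the short BB step converges without any tuning whenever $\sqrt{f-\min f}$ is convex. Counterexamples show that some convex problems need an exponentially long inner loop, and that nonconvex problems do require a modification.
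\end{abstract}

\section{Introduction}
Consider the empirical risk minimization problem
\begin{align}\label{eq.prob}
	\min_{\x\in\mathbb{R}^d} f(\x):=\frac1n\sum_{i\in[n]}f_i(\x)
\end{align}
where $[n]:=\{1,\ldots,n\}$ and $f_i$ is the loss on the $i$th datum. We assume $f^*:=\inf f>-\infty$. The infimum need not be attained.

Gradient descent (GD) solves \eqref{eq.prob} by evaluating all $n$ gradients per update, while stochastic gradient descent evaluates one. Variance reduction methods such as SVRG \citep{johnson2013} and SARAH \citep{nguyen2017} lie in between. They evaluate a full gradient at a \textit{snapshot}, and then run an inner loop of $m$ cheap updates. To avoid tuning their step size, \citet{tan2016} compute it from the last two snapshots by the rule of \citet{barzilai1988}. Their analysis, as well as that of \citet{li2020}, confines the step to a fixed interval by means of strong convexity.

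Without strong convexity, the denominator of the BB rule can be tiny, zero, or negative. One remedy is to alter the rule. This is done for stochastic methods in \citep{ma2018,jin2026}, and for deterministic ones in \citep{burdakov2019,zhou2024,ou2024}. For the unaltered deterministic rule, global results mainly concern quadratics \citep{raydan1993,dai2002,yang2026}, and the rule can fail even on strongly convex functions \citep{burdakov2019}. \citet{li2019} asked whether BB step sizes can serve convex and nonconvex problems unmodified. They keep the rule but alter the objective by a quadratic regularizer, which yields complexity $\cO((n+\frac1\epsilon)\ln\frac1\epsilon)$ in the convex case.

Here we take up their question in its strict form: \textit{On which problems does the BB step size work when neither the rule nor the objective is altered?} Our approach is to view an inner loop as a gradient flow whose \textit{duration} is set by the BB rule. The rule then acts as a feedback law. If the gradient stalls, the duration grows geometrically. If the objective has a convex square root, the duration cannot grow too far. The contributions are as follows.
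\begin{enumerate}
	\item[\textbullet] Flows timed by the BB rule reduce the gradient of any convex function that is bounded below at a universal linear rate (Theorem \ref{thm.rate}). This leads to a necessary and sufficient condition for BB-SARAH to succeed on a convex problem (Theorem \ref{thm.iff}).

	\item[\textbullet] When $\sqrt{f-c}$ is convex for some constant $c$, an explicit complexity is established (Theorem \ref{thm.main}). For $c=f^*$, it reduces the $1/\epsilon$ of regularized BB-SARAH to $1/\sqrt\epsilon$. On several problems with vanishing curvature it is nearly logarithmic in $1/\epsilon$. To our knowledge, this gives the first exponential separation between BB and the best constant step size in variance reduction.

	\item[\textbullet] For $c=f^*$ and full gradients, the halved short BB step converges globally, with no line search, safeguard, or problem-dependent parameter (Theorem \ref{thm.short}).

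	\item[\textbullet] The limits of the unmodified rule are exhibited on the two losses tested in \citep{li2019} (Propositions \ref{prop.exp} and \ref{prop.ncvx}).
\end{enumerate}

\textbf{Notation}. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the inner product. The symbol $\tilde\cO$ hides logarithmic factors.

\section{Preliminaries}
This section states the assumptions and the algorithm.

\subsection{Assumptions and Definitions}
Except in Section \ref{sec.ncvx}, the following is in force.

\begin{assumption}\label{as.1}
Each $f_i$ is convex and differentiable. For every sublevel set $\cK$ of $f$, there is $0<L<\infty$ such that
\begin{align}\label{eq.coco}
	\|\nabla f_i(\x)-\nabla f_i(\y)\|^2\le L\,\langle\nabla f_i(\x)-\nabla f_i(\y),\x-\y\rangle,\quad\forall \x,\y\in\cK,\ i\in[n].
\end{align}
\end{assumption}
For convex $f_i$, inequality \eqref{eq.coco} holds under the usual assumption that $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$. It also holds if $f_i$ is $C^2$ with $\nabla^2f_i\preceq L\mathbf{I}$ on $\cK$, which admits the exponential and $\ell_q$ losses.

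\begin{definition}
(Ramp.) Function $f$ has a ramp at $\x$ if $\nabla f(\x-t\nabla f(\x))=\nabla f(\x)\neq\mathbf{0}$ for some $t>0$.
\end{definition}
On a ramp, $f$ is affine and nonconstant along a segment. Hence strictly convex functions have no ramp. Neither does a real analytic $f$, since it would be affine along the whole line, contradicting $f^*>-\infty$. The Huber function has ramps.

\begin{definition}
(Root convex.) Function $f$ is root convex on a convex set $\cX$ with offset $c\le f^*$ if $\sqrt{f-c}$ is convex on $\cX$.
\end{definition}
Convexity of a power of $f-f^*$ has been used to study momentum methods \citep{su2016,aujol2019}. The following are root convex; see Appendix \ref{apdx.facts}.
\begin{enumerate}
	\item[\textbullet] Averages of squares of nonnegative convex functions, with $c=0$. Examples are the squared hinge loss, the exponential loss, $\ell_q$ losses with $q\ge2$, and squared distances to convex sets.
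	\item[\textbullet] Every least squares objective, with $c=f^*$.
	\item[\textbullet] Functions that are $\beta$-exp-concave on $\cX$, meaning that $e^{-\beta f}$ is concave there, with $c=f^*-\frac1{2\beta}$. The logistic loss is exp-concave on each of its sublevel sets, for any data.
\end{enumerate}

The explicit bounds use the next assumption, in which $\x_0$ is the initial point and $F:=f-c$.

\begin{assumption}\label{as.2}
Function $f$ is root convex on $\cX_0:=\{\x:f(\x)\le f(\x_0)\}$ with offset $c$. For each $r>0$, \eqref{eq.coco} holds on $\{F\le r\}$ with a constant $L(r)>0$, where $L(r)$ is nondecreasing and $L(r)/r$ is nonincreasing.
\end{assumption}
With $L$-Lipschitz gradients one can take $L(r)\equiv L$. Complexity means the number of evaluations of individual gradients $\nabla f_i$.

\subsection{Recap of SARAH with BB Step Size}
Write $\z_s$ for the $s$th snapshot, $\g_s:=\nabla f(\z_s)$, $G_s:=\|\g_s\|$, and
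\begin{align}\label{eq.bb}
	\BB(\z,\y):=\frac{\|\z-\y\|^2}{\langle\z-\y,\nabla f(\z)-\nabla f(\y)\rangle}.
\end{align}
Alg. \ref{alg.bb} is BB-SARAH as listed in \citep{li2019}, with the scaling $1/m$ and the last-iterate snapshot of \citep{tan2016}. It is applied to $f$ itself. One outer loop costs at most $n+2m$ gradients.

\begin{algorithm}[H]
\caption{BB-SARAH}\label{alg.bb}
\begin{algorithmic}[1]
	\State \textbf{Initialize:} $\z_0=\x_0$, $\alpha_1>0$, $m$
	\For{$s=1,2,\ldots$}
		\State \textbf{if} $s\ge2$ \textbf{then} $\alpha_s=\BB(\z_{s-2},\z_{s-1})$
		\State $\eta_s=\alpha_s/m$, ~$\x_0^s=\z_{s-1}$, ~$\vv_0^s=\nabla f(\x_0^s)$, ~$\x_1^s=\x_0^s-\eta_s\vv_0^s$
		\For{$k=1,\ldots,m-1$}
			\State draw $i_k\in[n]$ uniformly and independently
			\State $\vv_k^s=\vv_{k-1}^s+\nabla f_{i_k}(\x_k^s)-\nabla f_{i_k}(\x_{k-1}^s)$, ~$\x_{k+1}^s=\x_k^s-\eta_s\vv_k^s$
		\EndFor
		\State $\z_s=\x_m^s$
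	\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, $0<\epsilon<G_0^2$ is the target accuracy and $p\in(0,1)$ is a failure probability. We say that Alg. \ref{alg.bb} \textit{succeeds within $S$ loops} if, for some $s\le S$, the first $s$ outer loops are well defined and $G_s^2\le\epsilon$. Set
\begin{align*}
	\Delta:=f(\x_0)-f^*,\qquad H:=G_0^2+\Delta/\alpha_1,\qquad S_\epsilon:=\lceil2200\ln(4H/\epsilon)\rceil.
\end{align*}

\section{Bridge BB Step Sizes and Gradient Flow}
This section develops three tools. All proofs are in Appendix \ref{apdx.proofs}.

\subsection{An Inner Loop as a Flow}
\begin{definition}
($\delta$-flow.) A path $\x(t)=\x(0)-\int_0^t\vv(\tau)d\tau$, $0\le t\le\alpha$, is a $\delta$-flow of duration $\alpha>0$ if $\vv(0)=\nabla f(\x(0))$, the speed $\|\vv(t)\|$ is nonincreasing, and $\|\vv(t)-\nabla f(\x(t))\|\le\delta\|\vv(t)\|$ for all $t$.
\end{definition}
The gradient flow of $f$ is a $0$-flow. We fix $\delta_0:=10^{-5}$.

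Drop the index $s$, and interpolate an inner loop by setting $\vv(t)=\vv_k$ for $k\eta\le t<(k+1)\eta$, and $\vv(m\eta)=\vv_{m-1}$. The resulting path joins two consecutive snapshots in time $m\eta=\alpha$.

\begin{lemma}\label{lem.inner}
Consider an inner loop with step size $\eta>0$ started at $\z$, with $G:=\|\nabla f(\z)\|>0$. Let \eqref{eq.coco} hold on a sublevel set $\cK\ni\z$, and let $\nu\in(0,1]$. With probability at least $1-3\exp(-\frac{\nu^2}{64\eta L})$, the following holds on every interval $[0,T]$ with $\x([0,T])\subset\cK$. The speed is nonincreasing, and
\begin{align*}
	\|\vv(t)-\nabla f(\x(t))\|\le\nu G,\qquad f(\x(t))\le f(\z)+t\nu^2G^2/4.
\end{align*}
\end{lemma}
Lemma \ref{lem.inner} is a uniform, high-probability version of the mean-square estimate in \citep{nguyen2017}. The error bound does not grow with the number of inner iterations.

\subsection{The BB Rule Is Never Too Cautious}
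\begin{theorem}\label{thm.rate}
Suppose that $\z_{s-1}$ is joined to $\z_s$ by a $\delta_0$-flow of duration $\alpha_s$ for $1\le s\le N$, and that $\alpha_{s+1}=\BB(\z_{s-1},\z_s)$ for $1\le s<N$. Then
\begin{align*}
	G_N^2\le2He^{-N/2200}.
\end{align*}
\end{theorem}
No smoothness or curvature constant enters this rate. The proof shows that if the gradient norm barely changes over \textit{two} loops, then convexity forces the path to be nearly straight, and the BB rule multiplies the duration by at least $e$. This cannot happen too often, since $f$ can decrease by at most $\Delta$.

\subsection{The BB Rule Stays Below Polyak's Step}
\begin{lemma}\label{lem.polyak}
Let $f$ be root convex on a sublevel set $\cX$, and let $\delta\le\delta_0$. Consider a $\delta$-flow from $\z\in\cX$ to a point $\y$ with $\nabla f(\y)\ne\mathbf{0}$. If $\delta=0$, or if $F(\y)\ge F(\z)/36$, then
\begin{align*}
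	\frac{\|\nabla f(\y)\|^2}{F(\y)}\le1.13\,\frac{\|\nabla f(\z)\|^2}{F(\z)},\qquad 0<\BB(\z,\y)\le2.25\,\frac{F(\y)}{\|\nabla f(\y)\|^2}.
\end{align*}
\end{lemma}
The ratio $F/\|\nabla f\|^2$ is the step size of \citet{polyak1969} with lower bound $c$. The BB rule respects it up to a constant factor, although it uses neither $c$ nor any function value. This bound also controls the noise in Lemma \ref{lem.inner}, whose square is of order $\eta LG^2=\cO(LF/m)$.

\section{BB Step Size for (Non)Convex Problems}
\subsection{Convex Case}
\subsubsection{A Necessary and Sufficient Condition}
\begin{theorem}\label{thm.iff}
Let Assumption \ref{as.1} hold.
\begin{enumerate}
	\item[(i)] Suppose that $f$ has no ramp. For all $\x_0$, $\alpha_1$, $\epsilon$ and $p$, there is $m_0$ such that for every $m\ge m_0$, Alg. \ref{alg.bb} succeeds within $S_\epsilon$ loops with probability at least $1-p$.
	\item[(ii)] Suppose that $f$ has a ramp at $\x_0$. There is $t>0$ such that for every $\alpha_1\le t$ and every $m$, Alg. \ref{alg.bb} surely has $\g_1=\g_0$, and thus divides by zero in its second loop.
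\end{enumerate}
\end{theorem}
For long inner loops, therefore, the only obstruction is an actual division by zero. The threshold $m_0$ is not explicit, and it can be very large.

\begin{proposition}\label{prop.exp}
Let $f_1(x)=\ln(1+e^{x})$ and $f_2(x)=\ln(1+e^{-x})$, so that $x^*=0$. If $m$ is even, $\alpha_1\le1$, and $x_0\ge1+2\ln(15m)$, then Alg. \ref{alg.bb} is well defined forever, and all of its iterates satisfy $|f'(x)|\ge0.49$.
\end{proposition}
Here $m_0$ is exponential in $|x_0-x^*|$. No bound that is polynomial in $n$, $L$, $\|\x_0-\x^*\|$ and $1/\epsilon$ can hold for all problems without ramps. In this worst-case sense, a modification such as that of \citep{li2019} is necessary. We next show that root convexity makes it unnecessary.

\subsubsection{Complexity under Root Convexity}
Under Assumption \ref{as.2}, define
\begin{align*}
	\kappa(\x):=\frac{L(F(\x))\,F(\x)}{\|\nabla f(\x)\|^2},\qquad \kappa_\epsilon:=\sup\big\{\kappa(\x):\x\in\cX_0,\ \|\nabla f(\x)\|^2\ge\epsilon/4\big\}.
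\end{align*}
The quantity $\kappa(\x)$ counts how many steps of size $1/L(F(\x))$ fit in one Polyak step. The supremum $\kappa_\epsilon$ is always finite, and it takes the place of the condition number.

\begin{theorem}\label{thm.main}
Let Assumptions \ref{as.1} and \ref{as.2} hold, and let $\alpha_1\le3F(\x_0)/G_0^2$. There is an absolute constant $C$ such that for every $m\ge C\kappa_\epsilon\ln(3S_\epsilon/p)$, Alg. \ref{alg.bb} succeeds within $S_\epsilon$ loops with probability at least $1-p$. With the smallest such $m$, the complexity is
\begin{align}\label{eq.complexity}
	\cO\bigg(\Big(n+\kappa_\epsilon\ln\frac{S_\epsilon}{p}\Big)\ln\frac{4H}{\epsilon}\bigg).
\end{align}
\end{theorem}

\begin{corollary}\label{coro.smooth}
Let each $f_i$ be convex with $L$-Lipschitz gradient, and let $\alpha_1\le1/L$. The conclusion of Theorem \ref{thm.main} holds with $\kappa_\epsilon$ replaced by
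\begin{enumerate}
	\item[(i)] $4L(f(\x_0)-c)/\epsilon$, if $f$ is root convex on $\cX_0$ with offset $c$. For $f$ that is $\beta$-exp-concave on $\cX_0$, this equals $4L(\Delta+\frac1{2\beta})/\epsilon$.
	\item[(ii)] $2L\|\x_0-\x^*\|/\sqrt\epsilon$, if $f$ has a minimizer $\x^*$ and is root convex on $\cX_0$ with offset $f^*$.
\end{enumerate}
\end{corollary}
Up to a factor $\ln\ln\frac1\epsilon$, part (i) recovers the $\epsilon$ dependence of regularized BB-SARAH \citep[Corollary 1]{li2019} with no regularizer. Part (ii) improves it quadratically, and matches the bound that \citet[Theorem 1]{li2019} obtain with a tuned step size and a tuned regularizer. It requires no growth condition. It applies to all least squares problems, to the squared hinge loss on separable data, and to finding a common point of closed convex sets through their squared distances. Accelerated methods that use $L$ in their updates remain faster in the worst case \citep{zhou2022}.

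\subsubsection{Faster Than Any Constant Step Size}
When the curvature vanishes together with the loss, $\kappa_\epsilon$ can stay bounded as $\epsilon\to0$. In this subsection $\|\ba_i\|\le1$, and class labels are absorbed into $\ba_i$. The data have \textit{margin} $\gamma>0$ if $\langle\ba_i,\uu\rangle\ge\gamma$ for all $i$ and some unit vector $\uu$.

\begin{corollary}\label{coro.linear}
Assumptions \ref{as.1} and \ref{as.2} hold with $c=0$ in the following cases.
\begin{enumerate}
	\item[(i)] ($\ell_q$ regression.) Let $f_i(\x)=|\langle\ba_i,\x\rangle-b_i|^q$ with $q\ge2$ and $\min f=0$. Let $\gamma^q$ be the minimum of $\frac1n\sum_i|\langle\ba_i,\uu\rangle|^q$ over unit vectors $\uu\in\mathrm{span}\{\ba_i\}$. Then $\kappa_\epsilon\le n^{1-2/q}/\gamma^2$ for all $\epsilon$.
	\item[(ii)] (Exponential loss.) Let $f_i(\x)=e^{-\langle\ba_i,\x\rangle}$, with margin $\gamma$. Then $\kappa_\epsilon\le n/\gamma^2$ for all $\epsilon$.
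\end{enumerate}
\end{corollary}

\begin{corollary}\label{coro.logistic}
(Logistic loss.) Let $f_i(\x)=\ln(1+e^{-\langle\ba_i,\x\rangle})$, with margin $\gamma$. For all $\x_0$, $\alpha_1$ and $p$, there is $C'$, depending on these and on the data but not on $\epsilon$, with the following property. For all small $\epsilon$ and every $m\ge C'\ln\ln\frac1\epsilon$, Alg. \ref{alg.bb} succeeds within $C'\ln\frac1\epsilon$ loops with probability at least $1-p$.
\end{corollary}
On all three problems the complexity is $\cO(\ln\frac1\epsilon\ln\ln\frac1\epsilon)$ as a function of $\epsilon$. Such rates rely on the step size being unbounded, and they can be out of reach of grid search.

\begin{proposition}\label{prop.sep}
Let $f_i(\x)=\frac14(x_1^4+x_2^4)$ for all $i$, and $\x_0=(1,\frac14)$. Assumptions \ref{as.1} and \ref{as.2} hold with $\kappa_\epsilon\le2$ for all $\epsilon$. In contrast, for every constant step size $\eta>0$ and every $m$, the $k$th iterate of SARAH satisfies $\|\nabla f(\x)\|^2\ge(16+6k)^{-3}$.
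\end{proposition}
The best constant step size thus needs $\Omega(\epsilon^{-1/3})$ iterations, even if it is tuned to the instance and to $\epsilon$. Fast rates on degenerate problems are known for step sizes that use function values or are designed to grow \citep{ren2022,axiotis2023,davis2024,kale2026}. The results above show that the BB rule generates suitable steps by itself.

\subsubsection{One Step per Snapshot}
Theorem \ref{thm.main} still requires $m$ to be large enough. In the deterministic setting this last parameter can be removed by using the second, or short, rule of \citet{barzilai1988}. With any $\eta_1>0$, consider
\begin{align}\label{eq.short}
	\z_s=\z_{s-1}-\eta_s\g_{s-1},\qquad \eta_{s+1}=\frac12\,\frac{\langle\z_s-\z_{s-1},\g_s-\g_{s-1}\rangle}{\|\g_s-\g_{s-1}\|^2}.
\end{align}

\begin{theorem}\label{thm.short}
Let Assumption \ref{as.1} hold. Suppose that $f$ has a minimizer $\x^*$ and is root convex on $\mathbb{R}^d$ with offset $f^*$. Put $V:=\|\z_1-\x^*\|^2+\|\z_1-\z_0\|^2$, and let \eqref{eq.coco} hold on the ball of radius $\sqrt{2V}$ around $\x^*$. Then \eqref{eq.short} either reaches a minimizer in finitely many steps, or is well defined forever and converges to a minimizer with
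\begin{align*}
	\sum_{s\ge1}\big(f(\z_s)-f^*\big)\le\frac32LV.
\end{align*}
For the problems of Corollary \ref{coro.linear}(i), the convergence is linear.
\end{theorem}
In particular, the best of the first $S$ iterates has error at most $\frac{3LV}{2S}$. The potential function in the proof is modeled on that of \citet{malitsky2020}. Their method and AdaBB \citep{zhou2024} handle general convex functions by limiting how fast the step size may grow. Under root convexity no such limit is needed.

\subsection{Nonconvex Case}\label{sec.ncvx}
Theorem \ref{thm.iff}(i) does not extend to nonconvex functions, even real analytic ones. The nonconvex loss tested in \citep{li2019} already provides a counterexample.

\begin{proposition}\label{prop.ncvx}
Let $f_i(x)=(1+e^x)^{-2}$ for all $i$, $x_0\le-2$, and $\alpha_1\le1$. For every $m$, Alg. \ref{alg.bb} yields $f(z_s)\to\sup f=1$.
\end{proposition}
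The gradient does tend to zero here, but only because the method maximizes the loss.

\section{Implementation}
Alg. \ref{alg.bb} evaluates $\g_s$ at each snapshot, so it can be stopped at the first $s$ with $G_s^2\le\epsilon$ at no extra cost. It should be stopped there, since the guarantees do not cover later loops. The conditions on its two parameters are one-sided. Any larger $m$ is admissible, and a smaller $\alpha_1$ affects the complexity only through a logarithm. The absolute constants in Theorems \ref{thm.rate} and \ref{thm.main} have not been optimized. They are far too large to guide a practical choice of $m$.

\section{Conclusions}
Strong convexity is not necessary for the BB step size. On convex problems, BB-SARAH with a long enough inner loop succeeds from every initialization exactly when there is no ramp. Under root convexity its complexity is explicit, and it can be exponentially smaller than that of any constant step size. A modification remains necessary for nonconvex problems, and for polynomial guarantees over the entire convex class.

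\begin{thebibliography}{99}
\bibitem[Aujol et al.(2019)]{aujol2019} J.-F. Aujol, C. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. \textit{SIAM J. Optim.}, 29(4), 2019.
\bibitem[Axiotis and Sviridenko(2023)]{axiotis2023} K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. In \textit{ICML}, 2023.
\bibitem[Barzilai and Borwein(1988)]{barzilai1988} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \textit{IMA J. Numer. Anal.}, 8(1):141--148, 1988.
\bibitem[Burdakov et al.(2019)]{burdakov2019} O. Burdakov, Y.-H. Dai, and N. Huang. Stabilized Barzilai-Borwein method. \textit{J. Comput. Math.}, 37(6), 2019.
\bibitem[Dai and Liao(2002)]{dai2002} Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. \textit{IMA J. Numer. Anal.}, 22(1):1--10, 2002.
\bibitem[Davis et al.(2024)]{davis2024} D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv preprint, 2024.
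\bibitem[Jin et al.(2026)]{jin2026} C. Jin, S. Xu, B. Xie, K. Zhou, F. Jia, J. Cheng, and T. Zeng. Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai-Borwein step size. arXiv:2608.12009, 2026.
\bibitem[Johnson and Zhang(2013)]{johnson2013} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \textit{NeurIPS}, 2013.
\bibitem[Kale et al.(2026)]{kale2026} S. Kale, P. Manupriya, P. Marion, F. Bach, and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
\bibitem[Li and Giannakis(2019)]{li2019} B. Li and G. B. Giannakis. Adaptive step sizes in variance reduction via regularization. arXiv:1910.06532, 2019.
\bibitem[Li et al.(2020)]{li2020} B. Li, L. Wang, and G. B. Giannakis. Almost tune-free variance reduction. In \textit{ICML}, 2020.
\bibitem[Ma et al.(2018)]{ma2018} K. Ma, J. Zeng, J. Xiong, Q. Xu, X. Cao, W. Liu, and Y. Yao. Stochastic non-convex ordinal embedding with stabilized Barzilai-Borwein step size. In \textit{AAAI}, 2018.
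\bibitem[Malitsky and Mishchenko(2020)]{malitsky2020} Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. In \textit{ICML}, 2020.
\bibitem[Nesterov(2004)]{nesterov2004} Y. Nesterov. \textit{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nguyen et al.(2017)]{nguyen2017} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \textit{ICML}, 2017.
\bibitem[Ou and Themelis(2024)]{ou2024} H. Ou and A. Themelis. Safeguarding adaptive methods: global convergence of Barzilai-Borwein and other stepsize choices. arXiv:2404.09617, 2024.
\bibitem[Pinelis(1994)]{pinelis1994} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann. Probab.}, 22(4), 1994.
\bibitem[Polyak(1969)]{polyak1969} B. T. Polyak. Minimization of unsmooth functionals. \textit{USSR Comput. Math. Math. Phys.}, 9(3), 1969.
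\bibitem[Raydan(1993)]{raydan1993} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \textit{IMA J. Numer. Anal.}, 13(3):321--326, 1993.
\bibitem[Ren et al.(2022)]{ren2022} T. Ren, F. Cui, A. Atsidakou, S. Sanghavi, and N. Ho. Towards statistical and computational complexities of Polyak step size gradient descent. In \textit{AISTATS}, 2022.
\bibitem[Su et al.(2016)]{su2016} W. Su, S. Boyd, and E. J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. \textit{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[Tan et al.(2016)]{tan2016} C. Tan, S. Ma, Y.-H. Dai, and Y. Qian. Barzilai-Borwein step size for stochastic gradient descent. In \textit{NeurIPS}, 2016.
\bibitem[Yang and Yuan(2026)]{yang2026} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb{R}^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
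\bibitem[Zhou et al.(2022)]{zhou2022} K. Zhou, L. Tian, A. M.-C. So, and J. Cheng. Practical schemes for finding near-stationary points of convex finite-sums. In \textit{AISTATS}, 2022.
\bibitem[Zhou et al.(2024)]{zhou2024} D. Zhou, S. Ma, and J. Yang. AdaBB: Adaptive Barzilai-Borwein method for convex optimization. arXiv:2401.08024, 2024.
\end{thebibliography}

\newpage
\appendix
\section{Facts of Convex and Root Convex Functions}\label{apdx.facts}

\textbf{Smoothness.} For convex $f_i$ with $L$-Lipschitz gradient, \eqref{eq.coco} is part of \citep[Theorem 2.1.5]{nesterov2004}. In the $C^2$ case it follows from $\nabla f_i(\x)-\nabla f_i(\y)=\mathbf{A}(\x-\y)$, where the averaged Hessian obeys $\mathbf{0}\preceq\mathbf{A}\preceq L\mathbf{I}$. By Jensen's inequality \eqref{eq.coco} holds for $f$ as well, so $\nabla f$ is $L$-Lipschitz on $\cK$.

\textbf{Flows.} Since $\nabla f$ is locally Lipschitz, the gradient flow $\dot{\mathbf{X}}=-\nabla f(\mathbf{X})$ is locally well posed. If $\dot\x=-\nabla f(\x)-\ee$ almost everywhere, monotonicity of $\nabla f$ gives
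\begin{align}\label{eq.track}
	\|\x(t)-\mathbf{X}(t)\|\le\|\x(0)-\mathbf{X}(0)\|+t\sup_{\tau\le t}\|\ee(\tau)\|.
\end{align}
Applying \eqref{eq.track} to time shifts of $\mathbf{X}$ shows that its speed is nonincreasing. So $\mathbf{X}$ exists for all $t\ge0$ and is a $0$-flow. By uniqueness, it cannot reach a stationary point from a nonstationary one in finite time. Along any $\delta$-flow, with time derivatives understood almost everywhere,
\begin{align}\label{eq.descent}
	\|\nabla f(\x)\|\le(1+\delta)\|\vv\|,\qquad -\frac{d}{dt}f(\x)=\langle\nabla f(\x),\vv\rangle\ge(1-\delta)\|\vv\|^2\ge\frac{1-\delta}{1+\delta}\|\nabla f(\x)\|\|\vv\|.
\end{align}

\textbf{Root convexity.} Let $h:=\sqrt F$ be convex on $\cX$. We have $\nabla f=2h\nabla h$ where $h>0$, and $\nabla f=\mathbf{0}$ where $h=0$. For $\z,\y\in\cX$ and $D:=h(\z)-h(\y)$, the gradient inequalities for $h$ give
\begin{align}\label{eq.root}
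	\langle\nabla f(\z),\z-\y\rangle\ge2h(\z)D,\qquad\langle\nabla f(\y),\z-\y\rangle\le2h(\y)D.
\end{align}
Subtracting them yields
\begin{align}\label{eq.secant}
	\langle\nabla f(\z)-\nabla f(\y),\z-\y\rangle\ge2D^2.
\end{align}
If $c=f^*$ and $\x^*\in\cX$ is a minimizer, then \eqref{eq.root} also gives
\begin{align}\label{eq.star}
	\langle\nabla f(\z),\z-\x^*\rangle\ge2F(\z).
\end{align}

\textbf{Examples.} If $f_i=h_i^2$ with $h_i\ge0$ convex, then $\sqrt f=\|(h_1,\ldots,h_n)\|/\sqrt n$ is convex, because the norm is convex and is monotone on the nonnegative orthant. For least squares, $\sqrt{f-f^*}$ is a seminorm of $\x-\x^*$. If $f$ is $\beta$-exp-concave and $c=f^*-\frac1{2\beta}$, then $u:=e^{-\beta F}$ is concave with values in $(0,e^{-1/2}]$. On that interval $u\mapsto\sqrt{-\ln u}$ is convex and decreasing, so $\sqrt F$ is convex.

The logistic loss $\psi(t):=\ln(1+e^{-t})$ satisfies $\psi'(t)^2=e^{-t}\psi''(t)$. By the Cauchy-Schwarz inequality,
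\[
	\langle\nabla f(\x),\uu\rangle^2\le\Big(\frac1n\sum_{i\in[n]}e^{-\langle\ba_i,\x\rangle}\Big)\langle\uu,\nabla^2f(\x)\uu\rangle.
\]
The factor in parentheses is at most $e^{nf(\x)}$. Hence $f$ is exp-concave on each sublevel set.

\section{Missing Proofs}\label{apdx.proofs}

\subsection{Proof of Lemma \ref{lem.inner}}
\begin{proof}
Put $a:=\eta L$, and measure gradients in units of $G$, so that $G=1$. The probability bound is vacuous if $a>\nu/2$, so assume $a\le\nu/2$.

For $1\le k<m$, let $E_k$ be the event that $\x_0,\ldots,\x_k\in\cK$. It is determined by $i_1,\ldots,i_{k-1}$. Let $\mathbb{E}_k$ denote expectation given these indices. Set $\dd_k:=\vv_k-\vv_{k-1}$ on $E_k$, and $\dd_k:=\mathbf{0}$ otherwise. On $E_k$, \eqref{eq.coco} reads $\|\dd_k\|^2\le-a\langle\dd_k,\vv_{k-1}\rangle$. Therefore
\[
	\|\dd_k\|\le a\|\vv_{k-1}\|,\qquad\|\vv_k\|^2\le\|\vv_{k-1}\|^2-\Big(\frac2a-1\Big)\|\dd_k\|^2\le\|\vv_{k-1}\|^2-\frac1a\|\dd_k\|^2.
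\]
So the speed is nonincreasing while the path stays in $\cK$. Moreover, $\|\dd_k\|\le a$ and $\sum_k\|\dd_k\|^2\le a$ hold surely.

Define $\mathbf{M}_k:=\sum_{j\le k}(\dd_j-\mathbb{E}_j\dd_j)$ and $W_k:=\sum_{j\le k}\mathbb{E}_j\|\dd_j\|^2$. On $E_k$ we have $\mathbf{M}_k=\vv_k-\nabla f(\x_k)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\frac{W_k}{2a^2}-\frac1{a^2}\sum_{j\le k}\|\dd_j\|^2)$ is a supermartingale. Thus $\mathbb{E}\exp(\frac{W_{m-1}}{2a^2})\le e^{1/a}$, and Markov's inequality gives
\begin{align}\label{eq.W}
	\mathbb{P}(W_{m-1}>4a)\le e^{-1/a}.
\end{align}

Next we use the device of \citet{pinelis1994}. Let $\lambda:=\nu/(16a)$ and $\Phi(\x):=\cosh(\lambda\|\x\|)$. Then $\nabla^2\Phi\preceq\lambda^2\Phi\,\mathbf{I}$ and $\Phi(\x+\y)\le e^{\lambda\|\y\|}\Phi(\x)$. The increments of $\mathbf{M}_k$ have zero conditional mean and norm at most $2a\le1/(8\lambda)$. Taylor's formula gives $\mathbb{E}_k\Phi(\mathbf{M}_k)\le\Phi(\mathbf{M}_{k-1})(1+\lambda^2\mathbb{E}_k\|\dd_k\|^2)$. Hence $\Phi(\mathbf{M}_k)e^{-\lambda^2W_k}$ is a nonnegative supermartingale starting at $1$. Its maximal inequality yields
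\[
	\mathbb{P}\Big(\max_k\|\mathbf{M}_k\|\ge\frac\nu2,\ W_{m-1}\le4a\Big)\le2e^{4a\lambda^2-\lambda\nu/2}=2e^{-\nu^2/(64a)}.
\]
Together with \eqref{eq.W}, this shows that $\max_k\|\mathbf{M}_k\|<\nu/2$ with the stated probability.

On this event, take $t$ with $\x([0,t])\subset\cK$, and let $k$ be the index of the segment containing $t$. Then $\ee(t):=\vv(t)-\nabla f(\x(t))$ satisfies $\|\ee(t)\|\le\|\mathbf{M}_k\|+L\eta\|\vv_k\|\le\nu$. Finally, $\frac d{dt}f(\x)=-\|\vv\|^2+\langle\ee,\vv\rangle\le\|\ee\|^2/4$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm.rate}}
\begin{proof}
Write $\delta=\delta_0$. By \eqref{eq.descent} and the monotone speed, throughout the $s$th flow we have
\begin{align}\label{eq.rate1}
	\frac{G_s}{1+\delta}\le\|\vv\|\le G_{s-1},\qquad-\frac d{dt}f(\x)\ge(1-3\delta)G_s^2.
\end{align}
We may assume $G_N>0$, and then all $G_s$ are positive. Define
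\[
	b_s:=\delta+\ln(G_{s-1}/G_s)\ge0,\qquad\w_s:=(\z_{s-1}-\z_s)/\alpha_s.
\]
Convexity and \eqref{eq.rate1} give $\langle\g_{s-1},\w_s\rangle\ge(1-3\delta)G_s^2$, so that $\|\w_s\|\ge(1-3\delta)G_s^2/G_{s-1}$. For $s<N$, it follows from \eqref{eq.bb} that
\begin{align}\label{eq.rate2}
	\frac{\alpha_{s+1}}{\alpha_s}\ge\frac{\|\w_s\|}{\|\g_{s-1}-\g_s\|}\ge\frac{1-3\delta}{2+\delta}\,\frac{G_s^2}{G_{s-1}^2}\ge e^{-1-2b_s}.
\end{align}

We claim that $\alpha_{s+1}\ge e\,\alpha_s$ whenever $s<N$ and $b_s+b_{s+1}\le10^{-3}$. Rescale $f$ and time so that $G_{s-1}=1$, and put $\zeta:=1/400$. Both $G_s^2$ and $G_{s+1}^2$ are at least $1-2\cdot10^{-3}$. By \eqref{eq.rate1}, $f$ decreases at rate at least $1-\zeta$ during flows $s$ and $s+1$. By \eqref{eq.rate2}, $\alpha_{s+1}\ge\alpha_s/3$.

Let $\w'$ be the average of $\vv$ over the first $\alpha_s/3$ time units of flow $s+1$. The point reached at that time is
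\[
	\y=\z_s-\tfrac{\alpha_s}3\w'=\z_{s-1}-\alpha_s\big(\w_s+\tfrac13\w'\big).
\]
The gradient inequalities from $\z_{s-1}$ to $\y$, and from $\z_s$ to $\y$, give
\[
	\big\langle\g_{s-1},\w_s+\tfrac13\w'\big\rangle\ge\tfrac43(1-\zeta),\qquad\langle\g_s,\w'\rangle\ge1-\zeta.
\]
Since $\|\w_s\|\le1$, the first implies $\langle\g_{s-1},\w'\rangle\ge1-4\zeta$. Since $\|\w'\|\le G_s\le1+\delta$, we obtain
\[
	\|\g_{s-1}-\w'\|^2\le3\delta+8\zeta\le9\zeta,\qquad\|\g_s-\w'\|^2\le5\delta+2\zeta\le4\zeta.
\]
Thus $\|\g_{s-1}-\g_s\|\le5\sqrt\zeta=1/4$. As $\|\w_s\|\ge1-\zeta$, the first inequality in \eqref{eq.rate2} gives $\alpha_{s+1}/\alpha_s\ge4(1-\zeta)>e$. This proves the claim.

Use the claim when $b_s+b_{s+1}\le10^{-3}$, and \eqref{eq.rate2} otherwise. In both cases,
\[
	\ln(\alpha_{s+1}/\alpha_s)\ge1-2002(b_s+b_{s+1}),\qquad1\le s<N.
\]
Summing over $s$, we arrive at
\[
	\ln\frac{\alpha_N}{\alpha_1}\ge N-1-4004\sum_{s=1}^Nb_s\ge0.95N-1-2002\ln\frac{G_0^2}{G_N^2}.
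\]
On the other hand, \eqref{eq.rate1} gives $(1-3\delta)\alpha_NG_N^2\le\Delta$, so $\alpha_N/\alpha_1\le2H/G_N^2$. Since also $G_0^2\le H$, we conclude that $2003\ln(H/G_N^2)\ge0.95N-1-\ln2$. This implies the stated bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem.polyak}}
\begin{proof}
Let $T$ be the duration, $h:=\sqrt F$, and $\omega:=\frac{1-\delta}{1+\delta}$. Since $\nabla f(\y)\ne\mathbf{0}$, we have $h(\y)>0$, and the speed is positive throughout. By \eqref{eq.descent}, $f$ strictly decreases, so the path stays in $\cX$. Define
\[
	D(t):=h(\x(t))-h(\y),\qquad\ell(t):=\int_t^T\|\vv(\tau)\|d\tau.
\]
Both are positive for $t<T$. Convexity of $h$ gives
\begin{align}\label{eq.p1}
	D(t)\le\|\nabla h(\x(t))\|\,\ell(t).
\end{align}
By \eqref{eq.descent}, $-D'\ge\omega\|\nabla h\|\|\vv\|$. With \eqref{eq.p1}, this yields $(\ln D)'\le\omega(\ln\ell)'$.

Let $t_1\in[0,T)$ be the first time at which $D\le h(\y)/10$. Integrating over $[0,t_1]$ gives
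\begin{align}\label{eq.p2}
	\frac{\ell(0)}{D(0)}\le\frac{\ell(t_1)}{D(t_1)}\Big(\frac{D(0)}{D(t_1)}\Big)^{1/\omega-1}\le1.001\,\frac{\ell(t_1)}{D(t_1)}.
\end{align}
The last step is immediate if $\delta=0$ or $t_1=0$. Otherwise $D(t_1)=h(\y)/10$ and $D(0)\le5h(\y)$, so it follows from $50^{3\delta_0}<1.001$.

On $[t_1,T]$, the monotone speed and \eqref{eq.descent} imply
\[
	\omega\|\nabla f(\y)\|\,\ell(t_1)\le F(\x(t_1))-F(\y)=D(t_1)\big(D(t_1)+2h(\y)\big)\le2.1\,h(\y)D(t_1).
\]
Combining this with \eqref{eq.p2} and $\nabla f=2h\nabla h$, we find
\begin{align}\label{eq.p3}
	\|\nabla h(\y)\|\le1.06\,D(0)/\ell(0).
\end{align}
By \eqref{eq.p1}, the right side is at most $1.06\|\nabla h(\z)\|$. This proves the first claim, because $\|\nabla f\|^2/F=4\|\nabla h\|^2$. By \eqref{eq.secant}, the denominator of $\BB(\z,\y)$ is at least $2D(0)^2>0$. Its numerator is positive and at most $\ell(0)^2$. Thus \eqref{eq.p3} gives
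\[
	\BB(\z,\y)\le\frac{1.06^2}{2\|\nabla h(\y)\|^2}\le2.25\,\frac{F(\y)}{\|\nabla f(\y)\|^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.iff}}
\begin{proof}
(i) Let the gradient flow run for time $\alpha>0$ from $\z$ to $\y$, with $\g:=\nabla f(\z)\ne\mathbf{0}$. We first show that the denominator of $\BB(\z,\y)$ is positive. If not, \eqref{eq.coco} gives $\nabla f(\y)=\g$, so the speed equals $\|\g\|$ throughout. Then
\[
	\alpha\|\g\|^2=f(\z)-f(\y)\le\langle\g,\z-\y\rangle,\qquad\|\z-\y\|\le\alpha\|\g\|.
\]
This forces $\y=\z-\alpha\g$, so $f$ has a ramp at $\z$, a contradiction.

We can therefore define an ideal sequence. Put $\bar\z_0:=\x_0$ and $\bar\alpha_1:=\alpha_1$. Let $\bar\z_s$ be the endpoint of the gradient flow of duration $\bar\alpha_s$ from $\bar\z_{s-1}$, and let $\bar\alpha_{s+1}:=\BB(\bar\z_{s-1},\bar\z_s)$. We claim that for each fixed $s$, the first $s+1$ loops are well defined with probability tending to one, and
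\begin{align}\label{eq.limit}
	(\z_s,\alpha_{s+1})\to(\bar\z_s,\bar\alpha_{s+1})\quad\text{in probability as }m\to\infty.
\end{align}

The claim is trivial for $s=0$. Assume it for $s-1$. With probability tending to one,
\[
	0<\alpha_s\le2\bar\alpha_s,\qquad0<G_{s-1}\le2G_0,\qquad f(\z_{s-1})\le f(\x_0)+\tfrac12.
\]
On this event, apply Lemma \ref{lem.inner} conditionally on the past, with $\cK=\{f\le f(\x_0)+1\}$ and $\nu=m^{-1/3}$. Its failure probability is at most $3\exp(-m^{1/3}/(128\bar\alpha_sL))$, which tends to zero. For large $m$, its bound on $f(\x(t))$ is strictly below $f(\x_0)+1$, so the path never leaves $\cK$. By \eqref{eq.track},
\[
	\|\z_s-\bar\z_s\|\le\|\z_{s-1}-\bar\z_{s-1}\|+4\bar\alpha_sG_0m^{-1/3}+G_0|\alpha_s-\bar\alpha_s|.
\]
Hence $\z_s\to\bar\z_s$ in probability. The map $\BB$ is continuous at $(\bar\z_{s-1},\bar\z_s)$, which completes the induction.

Theorem \ref{thm.rate} gives $\|\nabla f(\bar\z_{S_\epsilon})\|^2\le\epsilon/2$. Part (i) now follows from \eqref{eq.limit}.

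(ii) Let $\nabla f(\x_0-t\g_0)=\g_0$. The function $\tau\mapsto\langle\g_0,\nabla f(\x_0-\tau\g_0)\rangle$ is nonincreasing and takes equal values at $0$ and $t$. So $\langle\nabla f(\x)-\g_0,\x-\x_0\rangle=0$ for every $\x$ on the segment from $\x_0$ to $\x_0-t\g_0$. This quantity is the average of the corresponding nonnegative quantities for the $f_i$, so each of them vanishes. By \eqref{eq.coco}, every $\nabla f_i$ is constant on the segment. If $\alpha_1\le t$, induction gives $\vv_k^1=\g_0$ for all $k$. Hence $\z_1=\x_0-\alpha_1\g_0$ and $\g_1=\g_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
The next lemma shows that the inner loops are $\delta_0$-flows until the gradient reaches a floor determined by $m$.

\begin{lemma}\label{lem.core}
Let Assumptions \ref{as.1} and \ref{as.2} hold, with $\alpha_1G_0^2\le3F(\x_0)$. Fix an integer $S\ge1$ and a number $M>\kappa(\x_0)$, and put $\varphi(\x):=L(F(\x))F(\x)/M$. If $m\ge2\cdot10^{16}M\ln(3S/p)$, then with probability at least $1-p$ one of the following holds.
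\begin{enumerate}
	\item[(a)] The first $S$ loops are well defined and are $\delta_0$-flows.
	\item[(b)] For some $s\le S$, the first $s$ loops are well defined, and loop $s$ visits a point $\y\in\cX_0$ with $\|\nabla f(\y)\|^2=\varphi(\y)>0$ and $G_s\le2\|\nabla f(\y)\|$. The path from $\x_0$ to $\y$ consists of $\delta_0$-flows, along which $\|\vv-\nabla f\|^2\le\varphi\le\|\nabla f\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two monotonicity properties of $L(r)$ imply that it is continuous, that $L(2r)\le2L(r)$, and that $L(r/36)\ge L(r)/36$.

Consider a loop with starting point $\z$, gradient norm $G$, and duration $\alpha$, such that
\begin{align}\label{eq.inv}
	\z\in\cX_0,\qquad G^2>\varphi(\z)>0,\qquad0<\alpha G^2\le3F(\z).
\end{align}
This holds for the first loop. We show that, with conditional probability at least $1-p/S$, either this loop produces alternative (b), or it is a $\delta_0$-flow along which the inequalities in (b) hold and the next loop satisfies \eqref{eq.inv}. A union bound then proves the lemma.

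\textit{Step 1: the noise.} Apply Lemma \ref{lem.inner} with $\cK=\{F\le2F(\z)\}$, constant $L=2L(F(\z))$, and
\[
	\nu:=\frac{\delta_0\sqrt{\varphi(\z)}}{72G}<1.
\]
By \eqref{eq.inv},
\[
	\frac{\nu^2}{64\eta L}=\frac{\delta_0^2\,m\,F(\z)}{72^2\cdot128\,M\alpha G^2}\ge\frac{m}{2\cdot10^{16}M}\ge\ln\frac{3S}p.
\]
So the event of Lemma \ref{lem.inner} fails with probability at most $p/S$. We work on this event. While the path is in $\cK$, we have $F(\x(t))\le F(\z)+\alpha G^2/4\le1.75F(\z)$. Hence it never leaves $\cK$, and the conclusions of Lemma \ref{lem.inner} hold on all of $[0,\alpha]$.

\textit{Step 2: a stopping time.} Let $T$ be the first time in $[0,\alpha]$ at which
\[
	\|\nabla f(\x(t))\|^2\le\varphi(\x(t))\qquad\text{or}\qquad F(\x(t))\le F(\z)/36.
\]
Set $T=\alpha$ if there is no such time. By \eqref{eq.inv} and continuity, $T>0$. For $t\le T$ we have $F(\x(t))\ge F(\z)/36$, and hence $\varphi(\x(t))\ge\varphi(\z)/36^2$. It follows that
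\begin{align}\label{eq.noise}
	\|\vv(t)-\nabla f(\x(t))\|\le\nu G\le\frac{\delta_0}2\sqrt{\varphi(\x(t))}\le\frac{\delta_0}2\|\nabla f(\x(t))\|,\qquad t\le T.
\end{align}
In particular $\|\nabla f\|\le2\|\vv\|$, so the path is a $\delta_0$-flow on $[0,T]$. It therefore stays in $\cX_0$ up to time $T$.

\textit{Step 3: the loss cannot drop too fast.} For $0<t\le T$, apply the first bound of Lemma \ref{lem.polyak} on $[0,t]$. With \eqref{eq.noise}, it gives
\[
	-\frac d{dt}\ln F(\x(t))\le(1+\delta_0)\frac{\|\nabla f(\x(t))\|^2}{F(\x(t))}\le1.14\,\frac{G^2}{F(\z)}.
\]
Integrating and using \eqref{eq.inv}, we get $\ln\frac{F(\z)}{F(\x(T))}\le3.42<\ln36$. So the second stopping condition is not met at $T$.

\textit{Step 4: conclusion.} Suppose that the first stopping condition is met at $\y:=\x(T)$. By continuity it holds with equality. The speed is nonincreasing on $[0,\alpha]$, so \eqref{eq.noise} gives
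\[
	\|\nabla f(\x(\alpha))\|\le\|\vv(T)\|+\nu G\le\|\nabla f(\y)\|+2\nu G\le2\|\nabla f(\y)\|.
\]
This is alternative (b). Otherwise $T=\alpha$, the whole loop is a $\delta_0$-flow, and its endpoint satisfies the first two conditions in \eqref{eq.inv}. The second bound of Lemma \ref{lem.polyak} shows that the next duration is well defined and satisfies the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Take $C=4\cdot10^{16}$. Apply Lemma \ref{lem.core} with $S=S_\epsilon$ and $M=2\kappa_\epsilon$. This is allowed, since $G_0^2>\epsilon$ implies $0<\kappa(\x_0)\le\kappa_\epsilon$. In case (a), Theorem \ref{thm.rate} gives $G_S^2\le\epsilon$. In case (b), $\kappa(\y)=M>\kappa_\epsilon$. The definition of $\kappa_\epsilon$ then forces $\|\nabla f(\y)\|^2<\epsilon/4$, and so $G_s^2\le\epsilon$. The total cost is at most $n+S_\epsilon(n+2m)$, which gives \eqref{eq.complexity}.
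\end{proof}

\subsection{Proofs of Corollaries \ref{coro.smooth}--\ref{coro.logistic}}
\begin{proof}[Proof of Corollary \ref{coro.smooth}]
Take $L(r)\equiv L$. Since $G_0^2\le2L\Delta\le2LF(\x_0)$, the condition on $\alpha_1$ in Theorem \ref{thm.main} holds. Part (i) follows from $\kappa_\epsilon\le4LF(\x_0)/\epsilon$ and Appendix \ref{apdx.facts}.

For (ii), put $R:=\|\x_0-\x^*\|$ and $M:=4LR/\sqrt\epsilon$. By \eqref{eq.star}, $\kappa(\x_0)\le LR/(2G_0)<M$. Apply Lemma \ref{lem.core} with $S=S_\epsilon$. Case (a) is settled by Theorem \ref{thm.rate}.

In case (b), we show that $\|\y-\x^*\|\le4R$. Along the path from $\x_0$ to $\y$, the function $F$ decreases. While $F\ge LR^2/M$, we have $\|\vv-\nabla f\|\le\sqrt{LF/M}\le F/R$. So \eqref{eq.star} gives
\[
	\frac12\frac d{dt}\|\x-\x^*\|^2\le-F(\x)\Big(2-\frac{\|\x-\x^*\|}R\Big).
\]
The distance to $\x^*$ thus stays at most $R$ during this phase. Afterwards $h=\sqrt F\le R\sqrt{L/M}$. Also $\|\nabla h\|\ge\frac12\sqrt{L/M}$, because $\|\nabla f\|^2\ge\varphi$. By \eqref{eq.descent}, $h$ decreases by at least $\frac13\sqrt{L/M}$ per unit of arc length. The remaining length is therefore at most $3R$, and $\|\y-\x^*\|\le4R$.

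Using \eqref{eq.star} once more, $\|\nabla f(\y)\|^2=LF(\y)/M\le2LR\|\nabla f(\y)\|/M$. Hence $G_s\le2\|\nabla f(\y)\|\le4LR/M=\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro.linear}]
In both cases each $\sqrt{f_i}$ is convex, and $f_i\le nr$ on $\{f\le r\}$.

(i) We have $\nabla^2f_i\preceq q^2f_i^{1-2/q}\mathbf{I}$, so $L(r)=q^2(nr)^{1-2/q}$ is admissible. Let $\uu$ be the projection of $\x-\x^*$ onto $\mathrm{span}\{\ba_i\}$. Then $f(\x)\ge\gamma^q\|\uu\|^q$ and $\langle\nabla f(\x),\uu\rangle=qf(\x)$. Hence $\|\nabla f\|\ge q\gamma f^{1-1/q}$, which gives $\kappa(\x)\le n^{1-2/q}/\gamma^2$.

(ii) Here $\nabla^2f_i\preceq f_i\mathbf{I}$, so $L(r)=nr$ is admissible. The margin vector $\uu$ gives $\|\nabla f\|\ge-\langle\nabla f,\uu\rangle\ge\gamma f$. Hence $\kappa(\x)\le n/\gamma^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro.logistic}]
Let $\psi(t)=\ln(1+e^{-t})$. Since $\psi''\le|\psi'|\le\psi$, the choice $L(r)=nr$ is admissible with $c=0$. The margin gives
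\begin{align}\label{eq.margin}
	\|\nabla f(\x)\|\ge\frac\gamma n\sum_{i\in[n]}|\psi'(\langle\ba_i,\x\rangle)|.
\end{align}
On $\cX:=\{f\le(\ln2)/n\}$, all $\langle\ba_i,\x\rangle$ are nonnegative. For $t\ge0$ we have $\psi\le e^{-t}\le2|\psi'|\le2\psi$. Thus $\psi'^2=e^{-t}\psi''\le2\psi\psi''$, which means that $\sqrt\psi$ is convex on $[0,\infty)$. So $f$ is root convex on $\cX$ with offset $0$. Moreover, \eqref{eq.margin} gives $\|\nabla f\|\ge\gamma f/2$ and $\kappa(\x)\le4n/\gamma^2$ on $\cX$.

Since $f$ is real analytic, the ideal sequence in the proof of Theorem \ref{thm.iff} is well defined. Theorem \ref{thm.rate} gives $\nabla f(\bar\z_s)\to\mathbf{0}$. By \eqref{eq.margin}, every $\langle\ba_i,\bar\z_s\rangle$ tends to $+\infty$, so $f(\bar\z_s)\to0$. Fix $j\ge1$ with $f(\bar\z_{j-1})<(\ln2)/n$. Lemma \ref{lem.polyak} with $\delta=0$ yields $\bar\alpha_{j+1}\|\nabla f(\bar\z_j)\|^2\le2.25f(\bar\z_j)$. By \eqref{eq.limit}, there is $m_1$, independent of $\epsilon$, such that for $m\ge m_1$, with probability at least $1-p/2$,
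\[
	\z_j\in\cX,\qquad\alpha_{j+1}G_j^2\le3f(\z_j),\qquad\alpha_{j+1}\ge\bar\alpha_{j+1}/2.
\]
The rest of the run is Alg. \ref{alg.bb} initialized with $(\z_j,\alpha_{j+1})$. If $G_j^2\le\epsilon$, we are done. Otherwise apply Theorem \ref{thm.main} to this run with failure probability $p/2$. It has $\kappa_\epsilon\le4n/\gamma^2$ and $H\le1+2/\bar\alpha_{j+1}$, and neither bound depends on $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.short}}
\begin{proof}
Let $F=f-f^*$, $\uu_s:=\z_s-\z_{s-1}$, and $V_s:=\|\z_s-\x^*\|^2+\|\uu_s\|^2$. Suppose that $\eta:=\eta_s>0$, and that neither $\z_{s-1}$ nor $\z_s$ is a minimizer. Write $\ba:=\g_{s-1}$, $\bb:=\g_s$, $h:=\sqrt{F(\z_s)}$, and $D:=\sqrt{F(\z_{s-1})}-h$. Then \eqref{eq.root} reads
\begin{align}\label{eq.s1}
	\eta\|\ba\|^2\ge2(h+D)D,\qquad\eta\langle\ba,\bb\rangle\le2hD.
\end{align}
These imply $\langle\ba,\ba-\bb\rangle>0$. Indeed, subtract them if $D\ne0$, and use the second alone if $D=0$. So $t:=\langle\ba,\ba-\bb\rangle/\|\ba-\bb\|^2$ is well defined and positive, and $\eta_{s+1}=t\eta/2$. We claim that
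\begin{align}\label{eq.s2}
	\|\uu_{s+1}\|^2\le\tfrac49\|\uu_s\|^2+\tfrac43\eta_{s+1}F(\z_s).
\end{align}

\textit{Case $t\le4/3$.} The definition of $t$ gives $\|\bb\|^2=\|\ba\|^2+(1-2t)\|\ba-\bb\|^2$ and $t\|\ba-\bb\|\le\|\ba\|$. If $t\ge1/2$, then $\|\bb\|\le\|\ba\|$. If $t<1/2$, then $t^2\|\bb\|^2\le(1-t)^2\|\ba\|^2$. Either way $t\|\bb\|\le\frac43\|\ba\|$, that is, $\|\uu_{s+1}\|\le\frac23\|\uu_s\|$.

\textit{Case $t>4/3$.} The definition of $t$ can be rewritten as
\begin{align}\label{eq.s3}
	t\|\bb\|^2=(2t-1)\langle\ba,\bb\rangle-(t-1)\|\ba\|^2.
\end{align}
Hence $\langle\ba,\bb\rangle>0$, and so $D>0$. By the Cauchy-Schwarz inequality and \eqref{eq.s1},
\[
	t\le\frac{\|\ba\|^2}{\langle\ba,\ba-\bb\rangle}\le\frac{h+D}D,\qquad\text{that is,}\qquad D\le\frac h{t-1}.
\]
Substituting \eqref{eq.s1} into \eqref{eq.s3} yields
\[
	\eta_{s+1}\|\bb\|^2\le D\big(th-(t-1)D\big).
\]
For $t\le2$, the maximum of the right side over all $D$ is $\frac{t^2h^2}{4(t-1)}\le\frac43h^2$. For $t>2$, the right side is increasing in $D$ on $[0,\frac h{t-1}]$, so it is at most $h^2$. Thus $\|\uu_{s+1}\|^2\le\frac43\eta_{s+1}F(\z_s)$. This proves \eqref{eq.s2}.

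By \eqref{eq.star}, $\|\z_{s+1}-\x^*\|^2\le\|\z_s-\x^*\|^2-4\eta_{s+1}F(\z_s)+\|\uu_{s+1}\|^2$. Adding $\|\uu_{s+1}\|^2$ and using \eqref{eq.s2}, we arrive at
\begin{align}\label{eq.s4}
	V_{s+1}\le V_s-\tfrac19\|\uu_s\|^2-\tfrac43\eta_{s+1}F(\z_s).
\end{align}
Both $\z_{s-1}$ and $\z_s$ lie within $\sqrt{2V_s}\le\sqrt{2V}$ of $\x^*$. Therefore \eqref{eq.coco} gives $\eta_{s+1}\ge\frac1{2L}$. Summing \eqref{eq.s4} proves the stated bound, and also shows that $\uu_s\to\mathbf{0}$.

Inequality \eqref{eq.s4} holds for every minimizer, so the distance from $\z_s$ to each minimizer converges. The sequence is bounded and $F(\z_s)\to0$, so it has a cluster point that is a minimizer. It must converge to that point.

For $\ell_q$ regression, let $\x^*$ be the minimizer closest to $\z_0$. Then $\z_s-\x^*\in\mathrm{span}\{\ba_i\}$ for all $s$, so $F(\z_s)\ge\gamma^q\|\z_s-\x^*\|^q$. On the ball of radius $\sqrt{2V_s}$, \eqref{eq.coco} holds with $L=q^2(2V_s)^{q/2-1}$. At least one of $\|\uu_s\|^2$ and $\|\z_s-\x^*\|^2$ is at least $V_s/2$. Hence \eqref{eq.s4} gives
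\[
	V_{s+1}\le\Big(1-\min\Big\{\frac1{18},\frac{(\gamma/2)^q}{q^2}\Big\}\Big)V_s.\qedhere
\]
\end{proof}

\subsection{Proofs of Propositions \ref{prop.exp}--\ref{prop.ncvx}}
In all three examples the components differ by affine functions. Hence $\vv_k^s=\nabla f(\x_k^s)$ surely, and every inner update is a GD step.

\begin{proof}[Proof of Proposition \ref{prop.exp}]
Let $u(x):=1/(1+e^x)$. Then $f'=\frac12-u$ is odd, $f''=u(1-u)\le e^{-x}$ is decreasing on $[0,\infty)$, and $|(\ln f'')'|\le1$. We show that every loop after the first starts from a pair $(z,\alpha)$ with
\begin{align}\label{eq.e1}
	z\ge2\ln(15m),\qquad\tfrac13\le\alpha f''(z)\le1.7.
\end{align}
The first loop moves left by at most $1/2$. By the mean value theorem, $\alpha_2f''(z_1)\in[1,e^{1/2}]$. So \eqref{eq.e1} holds for the second loop.

Assume \eqref{eq.e1}, and put $\eta=\alpha/m$. Then $u(z)\le0.01$, and $\eta\ge e^z/(3m)\ge5e^{z/2}\ge5z$. Define $Q(y):=\eta f'(y)-y$. A GD step maps $y$ to $-Q(y)$, and $-y$ to $Q(y)$. We have $Q(z)>z$. Also $Q$ is decreasing on $[z,\infty)$, because $\eta f''\le1.7/m<1$ there. Moreover,
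\[
	Q(Q(y))-y=\eta\big(f'(Q(y))-f'(y)\big).
\]
This is positive at $y=z$, so $Q$ maps $[z,Q(z)]$ into $(z,Q(z)]$. On that interval the displayed difference is at most $\eta u(z)$.

Consequently, all iterates of the loop have absolute value at least $z$, which gives $|f'|\ge0.49$. Since $m$ is even, the next snapshot satisfies $z<z^+\le z+\alpha u(z)/2\le z+1$. The mean value theorem gives $\alpha^+f''(z^+)\in[1/e,1]$. So \eqref{eq.e1} holds again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sep}]
The function is root convex with offset $0$, and $L(r)=6\sqrt r$ is admissible. By the power mean inequality, $\|\nabla f\|^2=x_1^6+x_2^6\ge(4f)^{3/2}/\sqrt2$. Hence $\kappa_\epsilon\le2$.

With a constant step size, each coordinate is updated by $y\mapsto y(1-\eta y^2)$. If $\eta\ge2$, the first coordinate has absolute value at least $1$ forever. If $\eta<2$, the second coordinate $y_k$ stays in $(0,\frac14]$, so $\eta y_k^2\le\frac18$. Since $(1-u)^{-2}\le1+3u$ on $[0,\frac18]$, we get $y_{k+1}^{-2}\le y_k^{-2}+6$. Thus $\|\nabla f\|^2\ge y_k^6\ge(16+6k)^{-3}$.
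\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.ncvx}]
With $u(x)=1/(1+e^x)$, we have $f'=-2u^2(1-u)\in(-\frac12,0)$ and $f''=2u^2(1-u)(2-3u)$. So $f''<0$ on $(-\infty,-1]$. The first loop ends at $z_1\in(x_0,-1)$, which gives $\alpha_2<0$. A GD step with negative step size moves left. By induction, all later $\alpha_s$ are negative and all later iterates decrease. Since $|\alpha_s|\ge1/\sup|f''|$ for $s\ge2$ and $f'$ has no zero, the iterates cannot have a finite limit. Hence $z_s\to-\infty$ and $f(z_s)\to1$.
\end{proof}

\end{document}
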